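# When does a constraint make a Hebbian neuron stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one neuron that learns by Hebb's rule from random binary stimuli, with decreasing growth rates, and rescales its weights to keep their $\ell^r$ norm fixed ($1\le r<\infty$). The case $r=1$ is von der Malsburg's constraint on the total weight. We consider every locally Lipschitz firing function that is zero below a threshold, is $C^2$ with positive slope above it, and is not sublinear. The weights approach the set of equilibria for all stimuli and weight bounds exactly when $r=2$ or the firing function is a pure power. If all stimuli must activate equally many cells, there is exactly one more stable case: $r=1$ with a shifted power or an exponential. This case contains von der Malsburg's threshold-linear neuron. Every remaining rule is universal. Given any accuracy and any vector field pointing inward outside a ball, we construct stimuli, a weight bound and an open set of initial weights with the following property. For small growth rates, with high probability, an affine image of the weights follows the field to that accuracy on every successive unit of time.

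## 1 Introduction

Why do the synapses of a developing neuron settle down? Hebb's rule only strengthens connections, so something else must stop their growth. In his model of orientation selectivity, von der Malsburg [17] rescaled the weights of each neuron after every step so that their sum stayed fixed. Constraints of this kind have been a standard part of self-organization models ever since.

Domingo, Watanabe and Yamazaki [5] argued that the constraint is what makes the model stable. They replaced the neuron by a "monopolist game" and proved that the constrained game ends with a single survivor. The length of a variant of this game was later studied in [1]. The game leaves out two features of the neuron: stimuli share input cells, and each update passes through a nonlinear firing function.

For the neuron itself, convergence is understood in special situations. Miller and MacKay [13] showed that a linear rule with multiplicative rescaling converges to a principal eigenvector. If the Euclidean norm is fixed, as in Oja's rule [15], learning is a gradient ascent on a sphere. Ocker and Buice [14] related power nonlinearities to tensor eigenvectors. Krotov and Hopfield [10] obtained a Lyapunov function for other norms, but they also changed the way the neuron sums its input. Wiskott and Sejnowski [18] examined which growth and normalization rules come from constrained optimization, and Elliott [6] studied fixed points under general normalizations. For related urns with power reinforcement, Costa and Jordan [4] proved convergence for a symmetric interaction and cycling for a nonsymmetric one. Overlaps between stimuli are always symmetric, so one might expect a single neuron always to settle. To our knowledge, it has not been determined when this is true.

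In this paper we answer the question for all $\ell^r$ constraints with $1\le r<\infty$ and all firing functions in the class described in the abstract. We show that there are only two possibilities. Either the weights approach equilibrium for all stimuli, or suitable stimuli make them imitate an arbitrary dynamical system. Von der Malsburg's neuron lies on the border. It is stable when all stimuli activate the same number of cells. It becomes universal if these numbers may differ, or if its threshold is smoothed to a softplus, however slightly.

Universality arises although the constraint acts through a single number, the rescaling factor. We show that this number provides one connection that is not symmetric, that symmetric overlaps can imitate a feedforward network, and that one connection closing such a network is enough. Realizing arbitrary dynamics in a restricted class of systems goes back to Smale [16]. Fiedler and Poláčik [7] showed that one nonlocal term can make a gradient-like parabolic equation complicated. Our expansion near a simultaneous saddle-node point follows the idea of canonical models in [9]. The central construction is in Section 4, and the other proofs are in the Appendix.

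## 2 Von der Malsburg's Model and Overlap Game

We use the one-neuron model of [5], with a general firing function, a general norm and decreasing growth rates.

<u>Network and Stimuli</u>

An *environment* consists of a number $N$ of input cells, a list of nonzero stimuli $a^1,\dots,a^n\in\{0,1\}^N$, and a weight bound $W>0$. The list may contain repetitions. At each step a stimulus is drawn from it uniformly and independently. The *size* of a stimulus is its number of ones. An environment is *balanced* if all its stimuli have the same size.

<u>Firing Rule</u>

With weights $w$ and stimulus $a$, the output is $V=\phi(a\cdot w)$. The *firing function* $\phi:[0,\infty)\to[0,\infty)$ is locally Lipschitz. For some threshold $p\ge0$, it vanishes on $[0,p)$ and is $C^2$ with $\phi'>0$ on $(p,\infty)$. Von der Malsburg's choice is $\phi(x)=(x-p)_+$ with $p>0$.

We call $\phi$ *sublinear* if $\phi(x)/x$ is nonincreasing on $(0,\infty)$, and *amplifying* otherwise. Three kinds of amplifying functions are special (here $C>0$):

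- a *pure power* $Cx^k$, with $k>1$;
- a *shifted power* $C(x-s)_+^k$, with $k>1$ and $s\ne0$, or with $k=1$ and $s>0$;
- an *exponential* $Ce^{\beta x}$, with $\beta>0$.

Integrating $\phi'/\phi$ shows that these are exactly the amplifying firing functions for which $\phi/\phi'$ is affine on $(p,\infty)$.

<u>Updating Rule</u>

Fix $1\le r<\infty$. The weights lie in $S=\{w\ge0:\|w\|_r=W\}$ and are updated by

$$
w'=w_t+c_tVa,\qquad w_{t+1}=Ww'/\|w'\|_r. \tag{1}
$$

We call the pair $(\phi,r)$ a *rule*. Unless stated otherwise, the growth rates $c_t>0$ are deterministic and satisfy $\sum c_t=\infty$ and $\sum c_t^{1+\alpha}<\infty$ for every $\alpha>0$. An example is $c_t=c/(t+1)$.

The *mean field* of (1) is

$$
f(w)=H(w)-\Gamma(w)w,\qquad H(w)=\frac1n\sum_j\phi(a^j\cdot w)\,a^j,\qquad \Gamma(w)=\frac{\sum_iw_i^{r-1}H_i(w)}{W^r}, \tag{2}
$$

where $0^0=1$. An *equilibrium* is a zero of $f$, that is, a point where $H(w)$ is a multiple of $w$.

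For $r=1$ and a balanced environment of size $m$, the process is exactly a game. Put $b^0=w_0$, $b^j=(W/m)a^j$ and $G_{jk}=(m/W)\,b^j\cdot b^k$.

> **Overlap Game**
>
> Players $0,1,\dots,n$ hold wealths $y_j\ge0$ with sum 1. Player 0 starts with everything. At step $t$, a uniformly chosen player $j\ge1$ gains $c_t(m/W)\,\phi((Gy)_j)$. All wealths are then rescaled to sum 1.

By induction, $w_t=\sum_jy_jb^j$ at every step. Unlike in the monopolist game, a player also profits from the wealth of those who overlap with him. With general winning probabilities $\pi_j$ and a general function $\psi$ in place of $\phi$, the mean motion of the game is, up to a constant factor,

$$
\dot y_j=\pi_j\psi(x_j)-Zy_j,\qquad x=Gy,\qquad Z=\sum_k\pi_k\psi(x_k). \tag{3}
$$

**Notations.** We write $|\cdot|$ for the Euclidean norm. The bracket $[P]$ is 1 if the statement $P$ holds and 0 otherwise.

## 3 Importance of the Choice of Constraint

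We treat in turn sublinear firing, stable rules and universal rules.

<u>Sublinear Firing</u>

The first result explains why we concentrate on amplifying functions. It follows from a standard argument of nonlinear Perron–Frobenius theory [11].

**Theorem 3.1.** *Let $\phi$ be sublinear, and suppose that any two stimuli have an active cell in common. For every $r$ there is exactly one equilibrium $w^*$ with $H(w^*)\ne0$. If $H(w_0)\ne0$, then $w_t\to w^*$ with probability 1.*

Every symmetry of the environment fixes $w^*$. Such a neuron therefore cannot select one stimulus from a symmetric family.

<u>Stable Rules</u>

A rule is *stable* in an environment if, for all initial weights and all growth rates as above, the distance from $w_t$ to the set of equilibria tends to 0 with probability 1. When there are finitely many equilibria, $w_t$ then converges to one of them, since its steps tend to 0.

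**Theorem 3.2.**

1. *If $r=2$, or if $\phi$ is a pure power, the rule is stable in every environment.*
2. *If $r=1$ and $\phi$ is a shifted power or an exponential, the rule is stable in every balanced environment.*

Part 1 is the familiar gradient case. The exponential case uses the log-sum potential known from logit choice [8]. For shifted powers, we find a Lyapunov function in the wealths of the overlap game.

<u>Universal Rules</u>

A *target* is a locally Lipschitz vector field $X$ on some $\mathbb R^d$ with $z\cdot X(z)<0$ for $|z|\ge1$. Let $\Phi_\sigma$ be its flow. After rescaling, any bounded piece of any locally Lipschitz system is part of a target.

Given a time unit $\tau>0$, let $w(\sigma)$ denote $w_t$ for the first $t$ with $c_0+\dots+c_{t-1}\ge\tau\sigma$. A rule is *universal* on a class of environments if the following holds for every target $X$ and every $\varepsilon>0$. There are an environment in the class, an affine map $R:\mathbb R^N\to\mathbb R^d$, a relatively open set $O\subset S$, and $\tau,\delta>0$ such that:

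- every point of the unit ball is within $\varepsilon$ of $R(O)$;
- if $w_0\in O$ and $\sum c_t^2\le\delta$, then with probability at least $1-\varepsilon$,

$$
\bigl|Rw(T+\sigma)-\Phi_\sigma(Rw(T))\bigr|<\varepsilon\qquad\text{for all }T=0,1,2,\dots\text{ and }\sigma\in[0,1]. \tag{4}
$$

Our main theorem says that every amplifying case left out of Theorem 3.2 is universal.

**Theorem 3.3.** *Let $r\ne2$, and let $\phi$ be amplifying and not a pure power.*

1. *The rule is universal on the class of all environments.*
2. *It is universal on balanced environments, unless $r=1$ and $\phi$ is a shifted power or an exponential.*

*In each of these universal cases, the class contains an environment in which the rule is not stable.*

The two theorems give the following classification of amplifying functions.

| Firing function | $r=2$ | $r=1$, balanced | $r=1$, all environments | $r\ne1,2$, balanced or all |
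|---|---|---|---|---|
| pure power | stable | stable | stable | stable |
| shifted power or exponential | stable | stable | universal | universal |
| any other | stable | universal | universal | universal |

The last row contains the softplus $\beta^{-1}\log(1+e^{\beta(x-s)})$ for all $\beta,s>0$. It also contains $\tanh((x-s)_+)$ for $s>0$, and the logistic function $1/(1+e^{-\beta(x-s)})$ for $\beta>0$ and $\beta s>2$. The softplus converges uniformly to $(x-s)_+$ as $\beta\to\infty$, so we obtain the following.

**Corollary 3.4.** *Von der Malsburg's rule ($r=1$ and $\phi(x)=(x-p)_+$ with $p>0$) is stable in every balanced environment and universal on the class of all environments. Arbitrarily small uniform changes of its firing function make it universal on balanced environments.*

Some limits of these results should be noted. The environments of Theorem 3.3 are built for the target. They can be very large, the map $R$ may magnify small changes of the weights, and nothing is claimed about initial weights outside $O$. Theorem 3.2 does not say which equilibrium is approached. Firing functions with a second corner above the threshold are not classified.

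## 4 Universality Analysis

In this section we prove Theorem 3.3. Fix a target $X$ and $\varepsilon>0$. We define one property of vector fields, and pass it from a simple network to the overlap game and then to the neuron.

Let $g$ be a locally Lipschitz vector field with flow $\Psi$, defined on an open part of a Euclidean space or of a hypersurface. We say that $g$ *simulates* $X$ if there are a compact set $U$, a time $\tau>0$ up to which the flow from $U$ exists, and an affine map $R$ such that:

- **(a)** $\Psi_\tau(U)\subset\operatorname{int}U$;
- **(b)** $|R\Psi_{\sigma\tau}(u)-\Phi_\sigma(Ru)|<\varepsilon$ for all $u\in U$ and $\sigma\in[0,1]$;
- **(c)** every point of the closed unit ball is at distance less than $\varepsilon$ from $R(\operatorname{int}U)$.

On a hypersurface, interiors are relative. We call $R$ the *readout*, and the compact set $\Psi_{[0,\tau]}(U)$ the *swept set*.

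**Fact 4.1.** *Simulation is preserved by each of the following operations.*

1. *Making an invertible affine change of variables, or multiplying $g$ by a positive constant.*
2. *Replacing $g$ by a locally Lipschitz field that is uniformly close enough to $g$ near the swept set.*
3. *Extending $g(u)$ to a locally Lipschitz field in variables $(u,e)$ that equals $(g,0)$ on $\{e=0\}$ and satisfies $\frac d{dt}|e|^2\le-C|e|^2$ near the swept set, for some $C>0$.*

*In 2 and 3, the new swept set can be kept in any given neighborhood of the old one.*

Part 1 is immediate. By compactness, (a)–(c) hold with a positive margin, so Gronwall's inequality gives part 2. For part 3, use $U\times\{|e|\le\eta\}$ with $\eta$ small and the readout $Ru$.

We begin with feedforward networks that have a single feedback connection:

$$
\dot v_j=I_j+\sum_{k\le j}M_{jk}v_k+q_jv_j^2+[j=1]\,v_n\quad(1\le j\le n),\qquad q_1=q_n=0. \tag{5}
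$$

**Lemma 4.2.** *Some system of the form (5), with $n\ge3$, simulates $X$.*

Next we identify what the firing function must provide. For a function $\psi$, put

$$
\rho(x)=\psi(x)/\psi'(x),\qquad \gamma(x)=x-\rho(x).
$$

Thus $\gamma(x)$ is the point where the tangent to $\psi$ at $x$ meets the axis. We call $\psi$ *skew* if there is an open interval $J\subset(0,\infty)$ on which $\psi$ is $C^2$, both $\psi$ and $\psi'$ are positive, $\gamma$ is positive somewhere, and $\gamma$ is not affine.

Given a reference point $\bar x_0$ and further points $\bar x_j$, write $\rho_j=\rho(\bar x_j)$ and $\gamma_j=\gamma(\bar x_j)$, and define

$$
\theta_{jk}=\gamma_j+\frac{\rho_j}{\rho_0}(\gamma_k-\gamma_0). \tag{6}
$$

This number will be the inhibition that player $k$ exerts on player $j$ through the constraint. It is symmetric in $j$ and $k$ when $\gamma$ is affine. For a skew function, the symmetry can be broken.

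**Lemma 4.3.** *If $\psi$ is skew, there are $\bar x_0,\bar x_A,\bar x_B\in J$ such that*

$$
\gamma_A,\gamma_B>0,\qquad \psi''(\bar x_A)\ne0,\qquad \theta_{AA},\theta_{BA}>0,\qquad \omega:=\theta_{BA}-\theta_{AB}\ne0 .
$$

The following lemma is the central step.

**Lemma 4.4.** *If $\psi$ is skew, there are nonnegative real vectors $a^0,\dots,a^n\in\mathbb R^D$ and probabilities $\pi_j>0$ such that*

$$
\dot u=\sum_j\pi_j\,\psi(a^j\cdot u)\,(a^j-u) \tag{7}
$$

*simulates $X$. On the swept set, all coordinates of $u$ are positive, and so is $\sum_j\pi_j\psi(a^j\cdot u)$.*

**Proof.** Take the system (5) from Lemma 4.2 and the points from Lemma 4.3. Give player 0 the point $\bar x_0$, players $1,\dots,n-1$ the point $\bar x_j=\bar x_A$, and player $n$ the point $\bar x_n=\bar x_B$. Put $\kappa_j=\psi''(\bar x_j)/(2\psi'(\bar x_j))$. Then $\kappa_j\ne0$ for $1\le j<n$.

*Step 1: rescaling.* We first find a system of the form

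$$
\dot\xi_j=I'_j+\sum_{k\le j}M'_{jk}\xi_k+\kappa_j\xi_j^2+[j<n]\,\omega\xi_n \tag{8}
$$

that simulates $X$. Put $\xi_j=\mu_jv_j$, $I'_j=\mu_jI_j$ and $M'_{jk}=\mu_jM_{jk}/\mu_k$. Then (8) becomes

$$
\dot v_j=I_j+\sum_{k\le j}M_{jk}v_k+\kappa_j\mu_jv_j^2+[j<n]\,\frac{\omega\mu_n}{\mu_j}\,v_n .
$$

Choose $\mu_n=\eta^2$ and $\mu_1=\omega\eta^2$. For $1<j<n$, choose $\mu_j=q_j/\kappa_j$ if $q_j\ne0$, and $\mu_j=\eta$ otherwise. As $\eta\to0$, this field tends to (5) locally uniformly. By Fact 4.1, we can fix $\eta$ so that (8) simulates $X$.

*Step 2: making the free couplings symmetric.* For large $Q$, put $m_j=Q^{n-j}$, and define a symmetric matrix by

$$
g_{jk}=g_{kj}=\theta_{jk}+M'_{jk}/m_k\qquad(1\le k\le j\le n).
$$

Consider the system

$$
\dot\xi_j=I'_j+\kappa_j\xi_j^2+\sum_{k=1}^n(g_{jk}-\theta_{jk})\,m_k\xi_k . \tag{9}
$$

For $k\le j$, the coefficient of $\xi_k$ in the sum is $M'_{jk}$. For $k>j$, it is

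$$
(\theta_{kj}-\theta_{jk})m_k+M'_{kj}\frac{m_k}{m_j}=[k=n]\,\omega+O(1/Q).
$$

Hence (9) tends to (8) as $Q\to\infty$. Also, each off-diagonal $g_{jk}$ tends to $\theta_{AA}$ or $\theta_{BA}$. Fix $Q$ so that (9) simulates $X$ and all off-diagonal $g_{jk}$ are positive.

*Step 3: the game.* For small $\delta>0$, put $\bar y_j=\delta m_j\rho_j$ for $j\ge1$, and $\bar y_0=1-\sum_{j\ge1}\bar y_j$. Define

$$
G_{jk}=g_{jk}+\frac{[j=k]}{\delta m_j}\qquad(j,k\ge1).
$$

Determine first $G_{j0}=G_{0j}$, and then $G_{00}$, from the equations $G\bar y=\bar x$. This gives $G_{0j}=\gamma_j+O(\delta)$ and $G_{00}=\bar x_0+O(\delta)$. Define positive numbers $\pi_j$ by

$$
\pi_j\psi(\bar x_j)=\delta m_j(\rho_j+\delta^2I'_j)\quad(j\ge1),\qquad \sum_{j=0}^n\pi_j\psi(\bar x_j)=1 .
$$

Normalizing them to sum 1 later only changes the time unit.

In (3), use the coordinates $y_j=\delta m_j(\rho_j+\delta\xi_j)$ for $j\ge1$, with $y_0=1-\sum_{j\ge1}y_j$. The following estimates are uniform for bounded $\xi$, and all sums run over $1\le k\le n$. First,

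$$
\begin{aligned}
x_j-\bar x_j&=\delta\xi_j+\delta^2\sum_k(g_{jk}-\gamma_j)m_k\xi_k+O(\delta^3)\qquad(j\ge1),\\
x_0-\bar x_0&=\delta^2\sum_k(\gamma_k-\bar x_0)m_k\xi_k+O(\delta^3).
\end{aligned}
$$

For $j\ge1$, Taylor's formula gives

$$
\pi_j\psi(x_j)=y_j+\delta^3m_j\Bigl(I'_j+\kappa_j\xi_j^2+\sum_k(g_{jk}-\gamma_j)m_k\xi_k+o(1)\Bigr).
$$

Since $Z=1$ at $\xi=0$ and $\pi_0\psi'(\bar x_0)=1/\rho_0+O(\delta)$, we also have

$$
Z-1=\delta^2\sum_k\Bigl(1+\frac{\gamma_k-\bar x_0}{\rho_0}\Bigr)m_k\xi_k+o(\delta^2)
=\delta^2\sum_k\frac{\gamma_k-\gamma_0}{\rho_0}\,m_k\xi_k+o(\delta^2).
$$

Substitute these into $\delta^2m_j\dot\xi_j=\pi_j\psi(x_j)-Zy_j$. The terms $y_j$ cancel, and by (6),

$$
\delta^{-1}\dot\xi_j=I'_j+\kappa_j\xi_j^2+\sum_k(g_{jk}-\theta_{jk})m_k\xi_k+o(1).
$$

This is (9) with a vanishing error. So (3) simulates $X$ for small $\delta$, and all $y_j$ and $Z$ are positive on the swept set.

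*Step 4: the vectors.* As $\delta\to0$, the off-diagonal entries of $G$ tend to positive limits, $G_{00}\to\bar x_0$, and $G_{jj}\to\infty$ for $j\ge1$. We build nonnegative vectors with $a^j\cdot a^k=G_{jk}$. Unspecified entries are zero.

- For each pair $1\le j<k$, take a coordinate on which $a^j$ and $a^k$ equal $\sqrt{G_{jk}}$.
- For each $j\ge1$, take a coordinate on which $a^0=\beta$ and $a^j=G_{0j}/\beta$, where $\beta=\sqrt{\bar x_0/(2n)}$.
- For small $\delta$ we now have $|a^j|^2<G_{jj}$ for every $j\ge0$. Give each vector a private coordinate that fills the gap.

The private coordinates make the vectors linearly independent. On their affine hull, the substitution $u=\sum y_ja^j$ turns (7) into (3). The orthogonal displacement $e$ of $u$ from this hull satisfies $\dot e=-\bigl(\sum_j\pi_j\psi(a^j\cdot u)\bigr)e$. So Fact 4.1(3) applies. Every coordinate is positive in some $a^j$, which gives the positivity of $u$. ∎

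Shifted powers and exponentials are not skew. They become skew when each stimulus is shown at a random contrast $\lambda$.

**Lemma 4.5.** *Let $\phi$ be a shifted power or an exponential, and let $\lambda$ be uniform on $[1,2]$. Then $\psi(x)=\mathrm E[\lambda\phi(\lambda x)]$ is skew.*

It remains to return to binary stimuli and to the random process. The next lemma is the only place where we use $r\ne2$.

**Lemma 4.6.** *Let $r\ne2$. Suppose that $\psi(x)=\mathrm E[\lambda\phi(\lambda x)]$ is skew, where $\lambda\equiv1$ or $\lambda$ is uniform on $[1,2]$. Then in some environment the mean field (2) simulates $X$, with all weights positive on the swept set. The environment can be chosen balanced if $r>1$ or $\lambda\equiv1$.*

**Lemma 4.7.** *Suppose that (2) simulates $X$, with all weights positive on the swept set. There is $\delta>0$ such that, if $w_0\in U$ and $\sum c_t^2\le\delta$, then with probability at least $1-\varepsilon$, (4) holds and $w(T)\in U$ for all integers $T\ge0$.*

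*For a sufficiently small constant growth rate $c$, the same conclusions hold for all $T\le e^{C_0/c}$ with probability at least $1-e^{-C_0/c}$. Here $C_0>0$ does not depend on $c$.*

**Proof of Theorem 3.3.** For an amplifying $\phi$, we have $\gamma>0$ somewhere on $(p,\infty)$. Otherwise $\phi(x)/x$ would be nonincreasing there, which forces $p=0$ and makes $\phi$ sublinear. So if $\phi$ is not of the three special kinds, it is skew, and we take $\lambda\equiv1$. If $\phi$ is a shifted power or an exponential, we take $\lambda$ as in Lemma 4.5. Lemmas 4.6 and 4.7 now give both parts, with $O=\operatorname{int}U$.

For the last statement, take $X(z)=3\mathrm iz+(1-4|z|^2)z$ on $\mathbb C=\mathbb R^2$. The map $\Phi_1$ sends the annulus $A=\{1/4\le|z|\le3/4\}$ into its interior, and moves each of its points by at least $1/4$. Choose $\varepsilon$ small, and choose $w_0\in O$ with $Rw_0\in A$. With probability at least $1-\varepsilon$, every $w(T)$ lies in the compact set $U\cap R^{-1}(A)$. By (b), this set contains no equilibrium. Hence the rule is not stable. ∎

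## Appendix

<u>Section 3</u>

**Proof of Theorem 3.1.** Write $w=(y_0w_0+\sum_{j\ge1}y_ja^j)/\nu(y)$, where $y$ lies in the simplex and $\nu(y)=\|y_0w_0+\sum_{j\ge1}y_ja^j\|_r/W$. When $a^j$ is drawn, $y_j$ gains $c_t\nu V$ and $y$ is rescaled to sum 1. This process has the Lipschitz mean field $\nu\,(v-Zy)$, where $v_j=\phi(x_j)/n$, $x_j=a^j\cdot w$, $v_0=0$ and $Z=\sum v_j$.

A sublinear $\phi$ has $p=0$. If $H(w_0)\ne0$, the neuron fires at some finite time. From then on $1-y_0$ is bounded below, and so is every $v_j$ with $j\ge1$, because the stimuli overlap. Hence $y_0\to0$.

We use the following result [2, Sections 4 and 5]. Consider a bounded stochastic approximation process with Lipschitz mean field, bounded martingale noise, errors $O(c_t^2)$ per step, $\sum c_t=\infty$ and $\sum c_t^2<\infty$. Almost surely its limit set is compact and is mapped onto itself by the mean flow. It thus suffices to show that the face $y_0=0$ contains only one such invariant set, a single point. Any such set lies in the interior of the face, since all $v_j$ with $j\ge1$ are positive.

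Brouwer's theorem, applied to $v/Z$, gives a rest point $y^*$ in the face. For an interior point $y\ne y^*$, let $\alpha<\beta$ be the least and greatest of the ratios $(y_j/\nu(y))/(y^*_j/\nu(y^*))$. Then $\alpha w^*\le w\le\beta w^*$, so $\alpha\le1\le\beta$. Since the stimuli overlap, $\alpha<x_j/x_j^*<\beta$ for every $j$.

As $\phi$ is increasing and sublinear, $v_j/v_j^*$ lies between 1 and $x_j/x_j^*$. Thus $\alpha\le v_j/v_j^*\le\beta$, strictly on the left if $\alpha<1$ and strictly on the right if $\beta>1$. Because $v^*$ is a multiple of $y^*$, the value $v_j/y_j$ is strictly smaller at every index attaining $\beta$ than at every index attaining $\alpha$. So $\beta/\alpha$ strictly decreases along the flow.

On a compact invariant set, a point maximizing $\beta/\alpha$ has a predecessor in the set. The set must therefore be $\{y^*\}$. Finally, every equilibrium with $H\ne0$ gives a rest point $v/Z$ in the face, which proves uniqueness. ∎

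For Theorem 3.2 we need the following standard lemma.

**Lemma A.1.** *Let $\zeta_t$ be an adapted process in a compact set, with $|\zeta_{t+1}-\zeta_t|\le Cc_t$. Let $L$ and $\mathcal D\ge0$ be continuous on this set, and suppose that for some $\alpha>0$,*

$$
\mathrm E[L(\zeta_{t+1})-L(\zeta_t)\mid\text{past}]\ge c_t\mathcal D(\zeta_t)-Cc_t^{1+\alpha}.
$$

*Then the distance from $\zeta_t$ to $\{\mathcal D=0\}$ tends to 0 almost surely.*

**Proof.** Since $L$ is bounded, summing expectations gives $\sum c_t\mathcal D(\zeta_t)<\infty$ almost surely. Fix $\eta>0$. By uniform continuity, each visit to $\{\mathcal D>2\eta\}$ begins a stretch of steps on which $\mathcal D>\eta$ and the rates add up to at least a fixed positive number. So there are only finitely many such visits. Hence $\mathcal D(\zeta_t)\to0$, and compactness gives the claim. ∎

**Proof of Theorem 3.2.** Let $F(w)=\frac1n\sum_j\int_0^{a^j\cdot w}\phi$. Its gradient $H$ is Lipschitz on bounded sets. In each case we apply Lemma A.1, whose hypothesis follows from Taylor's formula.

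*The case $r=2$.* Take $L=F$ and $\mathcal D=H\cdot f=|f|^2$.

*Pure powers.* The function $L=F/|w|^{k+1}$ is unchanged by rescaling $w$. By Euler's identity $(k+1)F=H\cdot w$, we may take

$$
\mathcal D=\nabla L\cdot H=|w|^{-k-1}\bigl(|H|^2-(H\cdot w)^2/|w|^2\bigr).
$$

This vanishes only at equilibria.

*Exponentials, with $r=1$ and common size $m$.* Put $Z=\frac1n\sum_j\phi(a^j\cdot w)$. Then $f=H-(m/W)Zw$. The function $L=\beta^{-1}\log Z-\frac m{2W}|w|^2$ has gradient $f/Z$, so we take $\mathcal D=|f|^2/Z$.

*Shifted powers, with $r=1$ and common size $m$.* We work in the overlap game. If $H(w_0)=0$, the weights never move. Otherwise the neuron fires at a finite time, and we condition on the history up to that time. Since $y_0$ never increases, the process then stays in $\{y_0\le1-\eta\}$ for some $\eta>0$.

Put $u=(G-s\mathbf 1\mathbf 1^{\mathsf T})y$. Let $v_j=(u_j)_+^k$ for $j\ge1$, $v_0=0$, and $Z=\sum v_j$. After multiplying the rates by a constant, the expected increment of $y$ is $c_t(v-Zy)+O(c_t^2)$. With $q=1+1/k$, define

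$$
\|y\|=\Bigl(\sum_{j\ge1}y_j^q\Bigr)^{1/q},\qquad L_0(y)=\frac{y\cdot u}{\|y\|^2},\qquad P=\sum_{j\ge1}\Bigl(\frac{y_j}{\|y\|}\Bigr)^{1/k}v_j .
$$

Here $P$ is the derivative of $\|y\|$ in the direction $v$. We use Hölder's inequality twice, as in the power method for $\ell^q$ norms [3]:

$$
0\le P\le\|v\|,\qquad y\cdot u\le y_0|u_0|+\|y\|\,\|v\|^{1/k}.
$$

Moreover, $P=\|v\|$ holds only if $(v_1,\dots,v_n)$ is a multiple of $(y_1,\dots,y_n)$. Since $G$ is symmetric and $u\cdot v=\|v\|^{1+1/k}$,

$$
\frac{\|y\|^2}{2}\,\nabla L_0\cdot v=u\cdot v-\frac{(y\cdot u)P}{\|y\|}\ \ge\ \|v\|^{1/k}\bigl(\|v\|-P\bigr)-\frac{y_0|u_0|\,\|v\|}{\|y\|}.
$$

Now $\|v\|\le Z$, and $\|y\|$ is bounded below. Also $\nabla L_0\cdot y=0$, because $L_0$ is unchanged by rescaling. Hence, for a large constant $A$, the function $L=L_0-Ay_0$ satisfies

$$
\nabla L\cdot(v-Zy)\ \ge\ \mathcal D:=\frac{2\|v\|^{1/k}(\|v\|-P)}{\|y\|^2}+Zy_0 .
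$$

The gradient of $L$ is Hölder continuous with exponent $1/k$, so Lemma A.1 applies with $\alpha=1/k$. If $\mathcal D=0$, then either $v=0$, or $y_0=0$ and $v$ is a multiple of $y$. In both cases $\sum_jv_jb^j=Zw$, so $w$ is an equilibrium. ∎

<u>Section 4</u>

**Proof of Lemma 4.2.** We send the $d$ coordinates of the target through one connection, as the amplitudes of $d$ different frequencies.

*A scalar equation.* Let $\partial=d/dt$ and $P(\partial)=\prod_{k=1}^d(\partial^2+k^2)$. For a real function $x(t)$, put $u=(x^{(2d-1)},\dots,x',x)$ and

$$
\zeta_k=\frac{P(\partial)}{\partial-\mathrm ik}\,x\qquad(1\le k\le d).
$$

The $2d$ polynomials $P(\partial)/(\partial\mp\mathrm ik)$ form a basis of the polynomials of degree less than $2d$. So $u\mapsto\zeta$ is a real linear isomorphism from $\mathbb R^{2d}$ to $\mathbb C^d$. The equation $P(\partial)x=\Omega$ becomes $\dot\zeta_k=\mathrm ik\zeta_k+\Omega$.

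Write $\zeta_k=(4+z_k)e^{\mathrm i\vartheta_k}$, and work near the compact set $K=\{u:|z|\le3\}$. Choose

$$
\Omega=2\eta\sum_lX_l(z)\cos\vartheta_l .
$$

Then $\dot z_k=\Omega\cos\vartheta_k$ and $\dot\vartheta_k=k+O(\eta)$. Cosines of different integer frequencies are orthogonal over an interval of length $2\pi$, so

$$
z(t+2\pi)-z(t)=2\pi\eta\,X(z(t))+O(\eta^2).
$$

This is Euler's scheme for $X$. Hence $z(\sigma/\eta)=\Phi_\sigma(z(0))+O(\eta)$, uniformly for $|z(0)|\le2$ and $\sigma\in[0,1]$.

The map $\Phi_1$ sends the ball $|z|\le2$ into its interior. For small $\eta$, therefore, (a)–(c) hold with $U_0=\{|z|\le2\}$, $\tau=1/\eta$ and the nonlinear readout $z(u)$. The swept set lies in the interior of $K$. In the variables $u$, the system has the form

$$
\dot u_1=F(u),\qquad \dot u_j=u_{j-1}\quad(2\le j\le2d).
$$

*Square roots.* The span of the functions $\sqrt{\ell}$, with $\ell$ affine and positive on $K$, is dense in $C(K)$. We use the argument of [12]. The closure of the span contains all derivatives of $\sqrt{1+t\,b\cdot u}$ with respect to $t$ at $t=0$. It therefore contains all powers of linear forms, and hence all polynomials.

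So, without losing (a)–(c), we may replace $F$ by $\tilde F=\sum_i\beta_i\sqrt{\ell_i}$, and each readout coordinate $z_k$ by $\sum_i\beta_{ki}\sqrt{\ell_i}$.

*Fast units.* Consider the system

$$
\dot u_1=o,\qquad \dot u_j=u_{j-1},\qquad \dot h_i=\Lambda\bigl(\ell_i(u)-h_i^2\bigr),\qquad \dot o=\Lambda\Bigl(\sum_i\beta_ih_i-o\Bigr).
$$

With the variables in the order $u,h,o$, it has the form (5). Put $e_i=h_i-\sqrt{\ell_i(u)}$ and $e_o=o-\tilde F(u)$. For a small $\eta'>0$, consider the region

$$
|e_i|\le\eta'\ \text{ for all }i,\qquad |e_o|\le\Bigl(1+\sum_i|\beta_i|\Bigr)\eta'. \tag{10}
$$

In this region, as long as $u\in K$,

$$
\dot e_i=-\Lambda\bigl(h_i+\sqrt{\ell_i}\bigr)e_i+O(1),\qquad \dot e_o=\Lambda\Bigl(\sum_i\beta_ie_i-e_o\Bigr)+O(1),
$$

with errors independent of $\Lambda$. For large $\Lambda$, the flow thus points strictly inward on every face of (10). Within (10) we have $\dot u_1=\tilde F(u)+O(\eta')$. Also, the linear readout $R_k=\sum_i\beta_{ki}h_i$ differs from the previous one by $O(\eta')$.

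Choose first $\eta'$ small and then $\Lambda$ large. By Gronwall's inequality, (a)–(c) hold for the set $U$ defined by $u\in U_0$ and (10). ∎

**Proof of Lemma 4.3.** We have $\gamma'=\psi\psi''/\psi'^2$ and

$$
\rho_0\,\omega=(\rho_B-\rho_0)(\gamma_A-\gamma_0)-(\rho_A-\rho_0)(\gamma_B-\gamma_0).
$$

Since $x=\rho+\gamma$, it follows that $\omega\ne0$ exactly when the three points on the graph of $\gamma$ are not collinear.

Suppose first that there is a point $x$ with $\gamma(x)>0$ such that $\gamma$ is not affine on any neighborhood of $x$. On a small interval around $x$, both $\gamma$ and all the numbers (6) are close to $\gamma(x)$, and hence positive. In this interval choose $\bar x_A$ with $\gamma'(\bar x_A)\ne0$, then any $\bar x_B\ne\bar x_A$, and then $\bar x_0$ so that the three points are not collinear.

Otherwise $\gamma$ is affine on each component of $\{\gamma>0\}$. Let $I$ be such a component, with $\gamma=\ell$ on $I$. Since $I\ne J$, one endpoint of $I$ lies in $J$, and $\ell$ vanishes there. So $\ell$ is not constant, and the other endpoint of $I$ is an endpoint of $J$. Choose distinct $\bar x_A,\bar x_B\in I$. Then $\psi''(\bar x_A)\ne0$.

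The largest interval containing $I$ on which $\gamma=\ell$ has an endpoint in $J$, and $\gamma\le0$ at that endpoint. Near it we can choose $\bar x_0$ with $\gamma_0\ne\ell(\bar x_0)$ and $\gamma_0<\gamma_A$. Then $\omega\ne0$, and (6) gives $\theta_{AA},\theta_{BA}>0$. ∎

**Proof of Lemma 4.5.** If $\phi=Ce^{\beta x}$, then $\psi'/\psi$ is strictly increasing and lies between $\beta$ and $2\beta$. So $\rho$ is bounded and nonconstant on $(0,\infty)$. Hence $\gamma$ is not affine, and it is positive for large $x$.

If $\phi=C(x-s)_+^k$ with $k>1$, take $J=(\max(s,0),\infty)$. There $\psi(x)=C'\,\mathrm E(x-Y)^k$, where $Y=s/\lambda$ and $\lambda$ now has density proportional to $\lambda^{k+1}$ on $[1,2]$. As $x\to\infty$ we have $\rho(x)/x\to1/k$, so $\gamma$ is eventually positive. If $\gamma$ were affine, then $\psi=C'(x-s')^k$ for some $s'$. Expanding in $1/x$ would give $\mathrm EY=s'$ and $\mathrm EY^2=s'^2$. This is impossible, because $Y$ is not constant.

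If $\phi=C(x-s)_+$ with $s>0$, take $J=(s/2,s)$. There

$$
\psi(x)=C\Bigl(\frac{8x}3-2s+\frac{s^3}{6x^2}\Bigr),\qquad \gamma(x)=\frac{3sx(2x+s)}{2(4x^2+2sx+s^2)} .
$$

The functions $\psi$, $\psi'$ and $\gamma$ are positive on $J$, and $\gamma$ is not affine. ∎

**Proof of Lemma 4.6.** By Lemma 4.4, the field

$$
\dot u=\mathrm E\bigl[\lambda\,\phi(\lambda a\cdot u)(a-u)\bigr] \tag{11}
$$

simulates $X$, where $a=a^j$ with probability $\pi_j$, independently of $\lambda$. By Fact 4.1(2), we may assume that $(\lambda,a)$ takes finitely many rational values with rational probabilities. If $\lambda\equiv1$, we keep it so.

We pass through an intermediate system. Given a random nonnegative rational vector $b$ and positive integers $K_i$, consider

$$
\dot u=\mathrm E[Vb]-\tilde\Gamma u,\qquad V=\phi(b\cdot u),\qquad \tilde\Gamma=\frac{\sum_iK_i^{2-r}u_i^{r-1}\,\mathrm E[Vb_i]}{\sum_iK_i^{2-r}u_i^r}, \tag{12}
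$$

on the positive part of a level surface of $\sum_iK_i^{2-r}u_i^r$. Call this system balanced if $\sum_iK_ib_i$ is constant.

*Step 1: one coordinate carries the constraint.* Take $K_1=\dots=K_D=K$, and add a coordinate $*$ with its own integer $K_*$. For a rational $\eta>0$, put

$$
\eta'=(K/K_*)^{2-r}\eta^{-r},\qquad b=(\lambda a,\ \lambda\eta\nu),\qquad u_*=\eta\zeta .
$$

Here $\nu=1$ if $r>1$, and $\nu=1-\eta'\sum_ia_i$ if $r=1$. Since $r\ne2$, we can make both $\eta$ and $\eta'$ arbitrarily small by choosing $K/K_*$.

Use the level surface $\zeta^r+\eta'\sum_{i\le D}u_i^r=1$, with coordinates $u_1,\dots,u_D$. On it,

$$
V=\phi\Bigl(\lambda\sum_{i\le D}a_iu_i+\lambda\eta^2\nu\zeta\Bigr),\qquad \tilde\Gamma=\zeta^{r-1}\,\mathrm E[V\lambda\nu]+\eta'\sum_{i\le D}u_i^{r-1}\,\mathrm E[V\lambda a_i].
$$

As $\eta,\eta'\to0$, we have $\zeta,\nu\to1$, and (12) tends to (11) locally uniformly. Fix the parameters so that (12) simulates $X$, with all coordinates and $\tilde\Gamma$ positive on the swept set. If $r=1$, then $\sum_iK_ib_i=\lambda K_*\eta$. So in this case the system is balanced when $\lambda\equiv1$.

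*Step 2: balancing when $r>1$.* Choose a rational constant larger than all values of $\sum_iK_ib_i$, and let $\Delta>0$ be its excess over this sum. Add one more coordinate, with $b_\circ=\Delta/K_\circ$ and $u_\circ=\chi/K_\circ$, and keep the value of the constraint. The new system is balanced.

On bounded sets of $\chi$, the new coordinate contributes $O(K_\circ^{-2})$ to $b\cdot u$. It contributes $O(K_\circ^{2-2r})$ to both sums in $\tilde\Gamma$. As $K_\circ\to\infty$, the system therefore tends to that of Step 1, together with

$$
\dot\chi=\mathrm E[V\Delta]-\tilde\Gamma\chi .
$$

Both coefficients are bounded above and away from zero on the swept set. So $\chi$ moves strictly inward at both ends of some interval $[\chi_-,\chi_+]\subset(0,\infty)$. The limit system thus simulates $X$ with the set $U\times[\chi_-,\chi_+]$. By Fact 4.1(2), so does the system with large $K_\circ$.

*Step 3: binary stimuli.* Multiplying all $K_i$ by a common integer changes neither (12) nor balance. So we may assume that $b_i\le K_i$ always. Let $L$ be a large multiple of all denominators of $b$.

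Replace coordinate $i$ by a block of $K_i^2L$ input cells. To draw a stimulus, first draw $b$. Then, independently in each block $i$, switch on a uniformly random set of $b_iK_iL$ cells. All probabilities are rational, so this is a uniform draw from a finite list. The stimulus has size $L\sum_iK_ib_i>0$, so the environment is balanced whenever (12) is.

Suppose that every cell of block $i$ has weight $u_i/(K_iL)$. Then the input of the neuron is exactly $b\cdot u$, and

$$
\|w\|_r^r=L^{1-r}\sum_iK_i^{2-r}u_i^r .
$$

We define $W^r$ to be this constant value. On each cell of block $i$, the value of $H$ is $\mathrm E[Vb_i]/K_i$. Thus the weights that are constant on blocks form an invariant set. On this set, (2) is $L$ times (12), and $\Gamma=L\tilde\Gamma$.

We finally check that this set attracts. Let $C$ be a Lipschitz constant of $\phi$ on $[0,\,1+\max b\cdot u]$, where the maximum is taken over all values of $b$ and over the swept set. It does not depend on $L$. Exchanging two cells $l,l'$ of one block preserves the law of the binary stimulus $a$. Hence, near the swept set,

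$$
|H_l-H_{l'}|=\Bigl|\mathrm E\Bigl([a_l=1,\,a_{l'}=0]\,\bigl(\phi(a\cdot w)-\phi(a\cdot w-w_l+w_{l'})\bigr)\Bigr)\Bigr|\le C\,|w_l-w_{l'}| .
$$

For large $L$ we have $\Gamma>C+1$ near the swept set, and then

$$
\frac d{dt}(w_l-w_{l'})^2\le-2(w_l-w_{l'})^2 .
$$

Let $e$ be the deviation of $w$ from its block averages. Since $|e|^2$ is a positive combination of these squares, it satisfies the same inequality. As coordinates on $S$, take $e$ and the averages of all blocks other than $*$. The remaining average is determined by the constraint. These coordinates are linear in $w$, so the readout stays affine, and Fact 4.1(3) completes the proof. ∎

**Proof of Lemma 4.7.** Take a compact neighborhood of the swept set on which all weights are positive. There the norm is smooth and $f$ is Lipschitz, and

$$
w_{t+1}=w_t+c_t\bigl(f(w_t)+\xi_t\bigr)+O(c_t^2),
$$

where the $\xi_t$ are bounded martingale differences. Put $\xi_t=0$ when $w_t$ is outside this neighborhood.

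By the discrete Gronwall inequality, for every $\eta>0$ there is $\eta'>0$ with the following property. Suppose that $w(T)\in U$. Suppose also that, between the times $T$ and $T+1$, all rates and all partial sums of $c_t\xi_t$ have size at most $\eta'$. Then

$$
|w(T+\sigma)-\Psi_{\sigma\tau}(w(T))|\le\eta\qquad(0\le\sigma\le1).
$$

For small $\eta$, conditions (a) and (b) now give $w(T+1)\in U$ and (4) for this $T$. By induction on $T$, it suffices to bound the partial sums.

If $\sum c_t^2\le\delta$, Doob's inequality gives

$$
\Pr\Bigl\{\sup_t\Bigl|\sum_{i\le t}c_i\xi_i\Bigr|>\eta'/2\Bigr\}=O(\delta/\eta'^2).
$$

For small $\delta$ this is less than $\varepsilon$, and all rates are at most $\eta'$.

For a constant rate $c$, each unit of time has $O(1/c)$ steps of size $O(c)$. By the maximal Azuma–Hoeffding inequality, the bound on the partial sums fails in a given unit with probability at most $2Ne^{-3C_0/c}$, for some $C_0>0$. A union bound over $T\le e^{C_0/c}$ gives the second statement. ∎
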